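# On the Termination Problem for Higher-Order Programs with Imperfect Coins

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known undecidability proofs for probabilistic higher-order recursion schemes (PHORS) use coins whose probabilities are exactly as declared. We ask how much of the difficulty depends on this assumption, and let an adversary shift the log-odds of every toss by at most $\varepsilon$, as in a Santha–Vazirani source. With recursion, the difficulty remains. At order 2, it is $\Pi^0_2$-hard to distinguish schemes that terminate almost surely under every such source, for every $\varepsilon$, from schemes that do so under none. Without recursion, the accuracy of the coins acts as work space. At order $n\ge2$, distinguishing termination probability at least $2/3$ from at most $1/3$ is $(n-1)$-EXPTIME-complete for exact coins. If the answer is promised to be the same for all sources with a fixed $\varepsilon>0$, the problem is PSPACE-complete for $n=2$. For $n\geq3$ it is then $(n-2)$-EXPTIME-hard and in $(n-2)$-EXPSPACE. Finally, consider simply typed terms that iterate over their input word at a type of order 1. For constructible $b$ that is at least logarithmic, such terms with coins accurate to $O(b)$ bits decide exactly the languages decidable simultaneously in polynomial time and space $O(b)$.

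## 1. Introduction

The semantics of a probabilistic program usually takes its coins to be independent and to have precisely the stated biases. Complexity theory has long asked what happens if they do not. In the model of Santha and Vazirani [SV86], an adversary who has seen all earlier tosses chooses the bias of the next one from a fixed interval. No nearly fair bit can be extracted from such a source, yet it suffices for all randomized polynomial-time decision procedures [VV85, CG88].

We study this question for the probabilistic higher-order recursion schemes (PHORS) of Kobayashi, Dal Lago and Grellois [KDG]. Two small programs show what is at stake.

```
let rec f () = if flip () then () else (f (); f ())
let maj g () = if g () then (g () || g ()) else (g () && g ())
```

The first terminates almost surely for a fair coin, but not if the coin has the slightest bias towards `false`. The second is not recursive. By composing it with itself, a short higher-order program can turn a doubly exponentially small bias into near certainty.

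The known negative results on PHORS rely on exact probabilities. The proof in [KDG] that almost sure termination is undecidable at order 2 uses the first program to compare a probability with $1/2$. Appendix C of the revised version proves $\Pi^0_2$-completeness and rules out approximation. It stores counters in odds, and needs long products of odds to cancel. One might therefore hope to verify at least those programs whose behavior does not depend on the exact biases. For several models of hybrid systems, robustness does imply decidability [AB01].

We show that this hope fails in the presence of recursion. For recursion-free schemes, which include the finite approximations from which [KDG] obtains lower bounds, robustness does help. The reason is that the rounding errors of a floating-point evaluation can be attributed to the coins, even when they change the result completely.

Our contributions are as follows.

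1. At order 2, no decidable property separates the schemes that terminate almost surely under all imperfect sources from those that do so under none. Every separating property is $\Pi^0_2$-hard. Neither class depends on the values of the nontrivial probabilities in the scheme (Section 3).
2. For a recursion-free scheme of order $n\ge2$, we approximate the termination probability under *some* source accurate to $b$ bits. The space needed is $b+1$ times a tower of $n-2$ exponentials (Section 4).
3. Conversely, recursion-free schemes can use the accuracy of their coins as the work space of a Turing machine (Section 5). This gives the bounds in Table 1 (Section 6). They are tight except for fixed $\varepsilon>0$ and $n\ge3$, where a gap between time and space remains.
4. Without coins, simply typed terms decide only regular languages of Church-encoded words [HK96]. With iteration at a type of order 1, they decide exactly LOGSPACE if the coins have inverse-polynomial bias, and exactly P if the coins are exact. We also determine the classes in between (Section 6).

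Section 7 discusses related work, and Section 8 concludes.

## 2. PHORS with Imperfect Coins and Their Termination Probabilities

Types are given by $\kappa::=o\mid\kappa\to\kappa$. The order of $o$ is $0$, and that of $\kappa_1\to\kappa_2$ is $\max(\mathit{order}(\kappa_1)+1,\mathit{order}(\kappa_2))$.

A *PHORS* $\mathcal G$ has finitely many typed non-terminals, including a start symbol $S:o$. Each has one rule $F\,x_1\cdots x_k=t_L\oplus_p t_R$. Here $p\in[0,1]$ is rational, and $t_L,t_R:o$ are applicative terms over the parameters, the non-terminals, and the constants $\mathsf e$ (termination) and $\Omega$ (divergence). Evaluation is call-by-name and chooses $t_L$ with probability $p$. We write $\oplus$ for $\oplus_{1/2}$, and omit $t_R$ when $p=1$.

A scheme has *order $n$* if its non-terminals have order at most $n$. It is *fair* if every $p$ is $1/2$ or $1$, and *recursion-free* if the dependency graph of its non-terminals is acyclic. Its size $|\mathcal G|$ includes the types and the probabilities, written in binary.

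Unfolding $S$ gives the *choice tree* of $\mathcal G$. Its inner nodes are the choices with $0<p<1$, and its leaves are $\mathsf e$ or $\Omega$. An infinite deterministic computation counts as a leaf $\Omega$. We also use simply typed $\lambda$-terms with the constants $\mathsf e,\Omega,\oplus_p$. If such a term and its free variables have type $o$, its normal form is a finite choice tree, possibly with variables as leaves. We call the label of the leaf reached the *outcome*.

**Definition 2.1 (Sources).** An *$\varepsilon$-source* $\sigma$ on a choice tree assigns a number $\sigma(v)\in[-\varepsilon,\varepsilon]$ to each inner node $v$. If $v$ is labelled $\oplus_p$, its left branch is taken with probability
$$\frac{p\,e^{\sigma(v)}}{p\,e^{\sigma(v)}+1-p}.$$
We write $\mathcal P_\sigma(\mathcal G)$ for the probability of reaching $\mathsf e$. An *imperfect source* is an $\varepsilon$-source for some finite $\varepsilon$. A source has *accuracy $b$* if it is a $2^{-b}$-source. Accuracy $\infty$ means exact coins.

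A node determines the whole history, so the adversary is adaptive. For fair schemes, these are the Santha–Vazirani sources in which each side of each toss has conditional probability at least $\alpha=1/(1+e^\varepsilon)$.

**Definition 2.2 (Gap problem).** An instance of the *$\varepsilon$-gap problem* is a PHORS $\mathcal G$ with the following promise: either $\mathcal P_\sigma(\mathcal G)\ge2/3$ for all $\varepsilon$-sources, or $\mathcal P_\sigma(\mathcal G)\le1/3$ for all of them. The task is to decide which holds.

Increasing $\varepsilon$ strengthens the promise, so it can only make the problem easier.

Put $B=o\to o\to o$ and $A_d=o^{d+1}\to o$. We call closed terms of these types *choosers*. A chooser of type $B$ *succeeds* if it selects its first argument. A chooser $X:A_d$ *returns* $i\in\{0,\dots,d\}$ if it selects the argument with that index. We often describe terms by finite decision procedures: "call $X$, and continue with $t_i$ if it returns $i$" means $X\,t_0\cdots t_d$.

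Each call unfolds a fresh copy of the tree of $X$. Hence *a bound that holds for $X$ under every $\varepsilon$-source holds for each call of $X$, conditionally on the past.* We use this throughout.

For $d\ge2$, we define two functions of type $A_d\to A_d$.

- $\mathit{Retry}\,X$ calls $X$, calls it once more if the result was $0$, and returns the last result.
- $\mathit{Maj}\,X$ calls $X$ three times. It returns $1$ if at least two calls return $1$, and $2$ otherwise.

**Lemma 2.3.** Let $i\in\{1,2\}$ and $\delta>0$. If $X$ returns $i$ with probability at least $\frac12+\delta$ under every $\varepsilon$-source, then $\mathit{Maj}^kX$ does so with probability at least $1-\exp(-4\delta^22^k)$.

*Proof.* Majority is monotone, so $\mathit{Maj}$ turns a lower bound $(1+s)/2$, with $s\in[0,1]$, into the lower bound $(1+s')/2$, where $s'=(3s-s^3)/2$. We have
$$1-s'^2=(1-s^2)^2(1-s^2/4)\le(1-s^2)^2.$$
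Start from $s=2\delta$, iterate, and use $(1-s)/2\le1-s^2$. ∎

We put $\exp_0(m)=m$ and $\exp_{k+1}(m)=2^{\exp_k(m)}$. The classes $k$-EXPTIME and $k$-EXPSPACE allow the bound $\exp_k(\mathrm{poly})$, so 0-EXPSPACE is PSPACE. We write $\log$ for the binary logarithm.

## 3. Undecidability for Order-2 PHORS under Every Imperfect Source

We simulate a counter machine by a scheme that does not know $\varepsilon$. We first implement comparisons that are reliable up to an unknown additive constant. We then restart the simulation again and again, with a unit of measurement that eventually exceeds that constant by far.

### 3.1 Comparing Numbers

Consider the rules
$$\mathit{Coin}\,x\,y=x\oplus y,\qquad D\,g\,x\,y=g\,(g\,x\,y)\,y,$$
$$\mathit{Race}\,g\,h\,x\,y=g\,x\,(h\,y\,(\mathit{Race}\,g\,h\,x\,y)).$$
We represent $a\in\mathbb N$ by $\langle a\rangle=D^a\mathit{Coin}$. This chooser succeeds when $2^a$ consecutive tosses go left. Under an $\varepsilon$-source, it therefore succeeds with probability between $\alpha^{2^a}$ and $(1-\alpha)^{2^a}$.

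We read success of $\mathit{Race}\,\langle a\rangle\langle a'\rangle$ as the answer "$a<a'$". Let $c=c(\varepsilon)\geq1$ be an integer with $(1-\alpha)^{2^c}\le\alpha/2$.

**Lemma 3.1.** Under every $\varepsilon$-source, $\mathit{Race}\,\langle a\rangle\langle a'\rangle$ answers almost surely. If $|a-a'|\ge c$, its answer is wrong with probability at most $2^{-2^m}$, where $m=\min(a,a')$.

*Proof.* Each trial ends the race with conditional probability at least $\alpha^{2^m}$. So the expected number of trials is at most $\alpha^{-2^m}$. If $|a-a'|\ge c$, each trial gives the wrong answer with conditional probability at most $(1-\alpha)^{2^{m+c}}\le(\alpha/2)^{2^m}$. Multiply the two bounds. ∎

Now consider imperative programs over finitely many variables in $\mathbb N$. They may assign constants, copy, increment, toss a coin, and compare two variables by a race, written $u\prec v$. Such a program is a fair order-2 PHORS: take one non-terminal for each program point, with one parameter of type $B$ for each variable. A comparison is *faulty* if its operands differ by at least $c$ and its answer is wrong.

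### 3.2 Construction of the Scheme

Let $M$ be a deterministic machine with finitely many counters and its input in the first. Its instructions are increment, decrement, zero test and halt, and it never decrements zero. We first replace $M$ by the machine that, on input $x$, runs $M$ on each of $0,\dots,x$. This preserves whether $M$ is total. Moreover, if the new machine diverges on one input, it diverges on all larger ones.

For $j_0\ge1$, let $\mathcal G_{M,j_0}$ be the following program.

```
z := j0;  z' := 2*j0;  y := j0;
while flip() do y++;
repeat forever
    set r and all u_i, v_i to z;
    perform one round;
    z++;  z'++;  z'++;  y++
```

Let $x$ be the number of iterations of the first loop. In *round $j$*, for $j\ge j_0$, we have $z=j$, $z'=2j$ and $y=j+x$. Rounds use the macro

```
add(u):   t := z;  while t ≺ z' do (t++; u++)
```

A round is a sequence of *steps*, starting with *load*. Each step begins with a toss, and the round is *abandoned* if it goes right. Otherwise the step acts as follows.

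- *Load.* If $r\prec y$, increment $r$, do `add`$(u_1)$ twice, and load again in the next step. Otherwise go to the first instruction of $M$.
- *Increment counter $i$.* Do `add`$(u_i)$ twice.
- *Decrement counter $i$.* Do `add`$(v_i)$ twice.
- *Test counter $i$.* Set $w:=v_i$ and do `add`$(w)$. Take the zero branch if $u_i\prec w$, and the other branch otherwise.
- *Halt.* Terminate with $\mathsf e$.

Fix an $\varepsilon$-source and put $s_j=\lfloor j/2c\rfloor$. Round $j$ is *good* if it ends within $s_j$ steps and has no faulty comparison.

**Lemma 3.2.** Conditionally on any history leading to round $j$:

1. The round ends almost surely.
2. If it is good, it executes an initial part of the following: load some $x'\in\mathbb N$ with $|x'-x|\le c$, then run $M$ on $x'$.
3. It fails to be good with probability at most
$$q_j=(1-\alpha)^{s_j}+s_j(2j+2c+3)\,2^{-2^j}.$$

*Proof.* (1) Every race ends almost surely. Once $t\ge z'+c$, the loop of `add` continues with probability at most $1/2$ at each iteration. Thus every step ends almost surely, and each step abandons the round with probability at least $\alpha$.

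(2) Without faults, `add` adds a number in $[j-c,j+c]$, and loading performs a number $x'$ of increments with $|x'-x|\le c$. Let $n_i$ be the value of the $i$-th simulated counter. By induction, after $s$ steps,
$$|u_i-v_i-2jn_i|\le2cs.$$
Suppose that step $s+1\le s_j$ is a test. Then $w-u_i$ is within $(2s+1)c\le j-c$ of $j-2jn_i$. So $w-u_i\ge c$ if $n_i=0$, and $w-u_i\le-c$ otherwise. The correct branch is taken.

(3) The probability that $s_j$ steps all decline to abandon the round is at most $(1-\alpha)^{s_j}$. Up to the first fault, a step makes at most $2(j+c+1)+1$ comparisons. All operands are at least $j$, so Lemma 3.1 and a union bound give the second term. ∎

Note that $\sum_jq_j<\infty$, and that $q_j$ depends only on $j$ and $\varepsilon$.

**Theorem 3.3.** The fair order-2 PHORS $\mathcal G=\mathcal G_{M,j_0}$ has the following properties.

1. If $M$ is total, then $\mathcal P_\sigma(\mathcal G)=1$ for every imperfect source $\sigma$.
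2. If $M$ is not total, then $\mathcal P_\sigma(\mathcal G)<1$ for every imperfect source $\sigma$.
3. If $M$ halts on no input, then $\mathcal P_\sigma(\mathcal G)\le\sum_{j\ge j_0}q_j$ for every $\varepsilon$-source $\sigma$.

*Proof.* (1) The first loop ends almost surely, so fix $x$. Let $T$ bound the number of steps needed to load any $x'\le x+c$ and run $M$ on it. A round avoids abandonment in its first $T$ steps with probability at least $\alpha^T$. If it is also good, it terminates. Every sufficiently late round therefore terminates with conditional probability at least $\alpha^T-q_j\ge\alpha^T/2$. By Lemma 3.2(1), the scheme terminates almost surely.

(2) Suppose that $M$ diverges on all inputs from $x_0$ on. Choose $J\geq j_0$ with $\sum_{j\ge J}q_j<1$. With positive probability, $x=x_0+c$ and all rounds before $J$ are abandoned at once. Given this, all later rounds are good with positive probability, and then none of them terminates.

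(3) Termination requires a round that is not good. ∎

**Corollary 3.4.**

1. Let $\Psi$ be a set of fair order-2 PHORS. Suppose that it contains every scheme that terminates almost surely under all imperfect sources, and no scheme that does so under none. Then $\Psi$ is $\Pi^0_2$-hard.
2. For every finite $\varepsilon\geq0$, the $\varepsilon$-gap problem for fair order-2 PHORS is undecidable.

*Proof.* Totality is $\Pi^0_2$-complete, which gives (1). For (2), fix $j_0$ with $\sum_{j\ge j_0}q_j\le1/3$, and reduce from the halting problem for machines that ignore their input. ∎

**Remark 3.5.** Changing the probabilities $p\in(0,1)$ in a scheme shifts all log-odds by a bounded amount. The two classes in Corollary 3.4(1) therefore depend only on the underlying non-probabilistic recursion scheme. It is observed in [KDG] that almost sure termination has no evident counterpart in the model checking of that scheme. The corollary shows that no decidable property of it is correct even on the instances where the probabilities are irrelevant. Order 2 is optimal, because at order 1 almost sure termination for exact coins is a decidable separator [EY09, KDG].

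## 4. Backward-Stable Evaluation of Recursion-Free PHORS

By the recurrence in Lemma 2.3, a recursion-free scheme can magnify rounding errors enormously. We therefore use backward error analysis [Wil63]: we show that the computed number is nearly correct for some source.

### 4.1 Rounding Errors as Imperfect Coins

The next lemma is Doob's transform. It is also behind a standard proof that Santha–Vazirani sources admit no extractor [RVW04].

**Lemma 4.1.** Let an $\varepsilon$-source on a finite tree give the distribution $p$ on outcomes. Let $h$ map outcomes to $[e^{-\gamma},e^{\gamma}]$. Then some $(\varepsilon+2\gamma)$-source gives the distribution proportional to $hp$.

*Proof.* Let $h(v)$ be the conditional expectation of $h$ at the node $v$. Multiply the probability of each edge $v\to v'$ by $h(v')/h(v)$. The new probabilities at $v$ sum to $1$, and the odds change by a factor in $[e^{-2\gamma},e^{2\gamma}]$. Along a path, the factors telescope to $h(\text{leaf})/h(\text{root})$. ∎

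Fix a set $O$ of $m$ outcomes that contains $\mathsf e$ and $\Omega$. A *circuit* is a sequence of trees $t_1,\dots,t_N$, each built from earlier ones by one of three *gates*:

- a leaf in $O$;
- a choice $t_j\oplus_pt_k$;
- a simultaneous substitution $t_j[t_{k_1}/y_1,\dots,t_{k_r}/y_r]$, where $y_1,\dots,y_r\in O$.

Each gate acts on distributions over $O$. The first gives a point mass, the second gives a convex combination, and the third gives
$$\mu(a)=\mu_j(a)\,[a\notin\{y_1,\dots,y_r\}]+\sum_l\mu_j(y_l)\,\mu_{k_l}(a).$$

Given $b\in\mathbb N$, put $\gamma=2^{-b}/2N$ and $E=4N+\lceil\log m\rceil+5$. Any upper bound on the number of gates can serve as $N$.

*Rounded evaluation* stores a non-negative vector $v_i$ for each gate. We write $\bar v_i$ for its normalization. Let $\mu$ be the exact result of applying gate $i$ to the normalized stored vectors. For each $a\in O$, we require that
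$$e^{-\gamma}\mu(a)\le v_i(a)\le e^\gamma\mu(a),\qquad\text{or}\qquad v_i(a)=0\ \text{ and }\ \mu(a)\le2^{-E}.\tag{1}$$

Floating-point arithmetic achieves (1). Once $1-p$ has been formed exactly, each $\mu(a)$ takes $O(m^2)$ additions, multiplications and divisions of non-negative numbers. There is no cancellation, so mantissas of $O(b+\log(Nm))$ bits suffice. We replace results below $2^{-E-1}$ by zero. Exponents then need $O(\log(Nm\ell))$ bits, where $\ell$ bounds the bit length of the probabilities. Some $\mu(a)$ is at least $1/m$, so $v_i\ne0$.

**Lemma 4.2.** Some source of accuracy $b$ on $t_N$ gives a distribution within $\ell^1$-distance $1/32$ of $\bar v_N$.

*Proof.* Put $\Delta_i=16^im2^{-E}$. We construct by induction a $2\gamma i$-source on $t_i$ whose distribution is within $\Delta_i$ of $\bar v_i$.

On each copy of an earlier tree inside $t_i$, use the source already constructed for that tree. At a new choice node, use shift $0$. This is a $2\gamma(i-1)$-source, and its distribution $p$ satisfies $\|p-\mu\|\le2\Delta_{i-1}$.

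Put $h(a)=v_i(a)/\mu(a)$ if $v_i(a)>0$, and $h(a)=1$ otherwise. By (1),
$$\|hp-v_i\|\le2e^\gamma\Delta_{i-1}+m2^{-E}.$$
Since $\|hp\|\ge e^{-\gamma}$, normalizing both vectors multiplies this bound by at most $2e^\gamma$. As $\gamma\le1/2$, the result is at most $(4e+2\sqrt e)\Delta_{i-1}\le\Delta_i$. By Lemma 4.1, a $2\gamma i$-source gives the normalization of $hp$.

Finally, $2\gamma N=2^{-b}$ and $\Delta_N\le1/32$. ∎

We never need more than $b=N+3$. The tree $t_N$ has depth at most $2^N$, and an $\varepsilon$-source changes each branching probability by at most $\varepsilon/4$. So a source of accuracy $N+3$ changes the termination probability by at most $1/32$.

For any $b\in\mathbb N\cup\{\infty\}$, we may thus evaluate with $\min(b,N+3)$ in place of $b$, and output $\bar v_N(\mathsf e)$ to within $1/32$. *The output is within $1/10$ of the termination probability under some source of accuracy $b$.*

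### 4.2 Evaluating a Scheme in Small Space

We use well-typed $\eta$-long terms with local definitions, in which all bound variables are distinct:
$$M::=\lambda x_1\dots x_k.R,\qquad R::=\mathsf e\mid\Omega\mid R\oplus_pR\mid x\,M_1\cdots M_k\mid\mathbf{let}\ x=M\ \mathbf{in}\ R.$$
Here $k\ge0$ and $R$ has type $o$. The *rank* of a term is the largest order of a let-bound variable. Listing the non-terminals in dependency order turns a recursion-free PHORS of order $n$ into a closed term of rank at most $n$. It has polynomial size and the same choice tree.

The following is the usual elimination of the redexes of highest order [Sch82].

**Lemma 4.3.** A term of rank $j\ge1$ with $S$ nodes can be converted, in exponential time, into one of rank less than $j$ with at most $2^S$ nodes and the same choice tree.

*Proof.* Work bottom-up. Consider $\mathbf{let}\ x=\lambda\tilde y.R\ \mathbf{in}\ R'$, where $x$ has order $j$. Replace it by $R'$, with every $x\,\tilde M$ replaced by a fresh copy of $\mathbf{let}\ \tilde y=\tilde M\ \mathbf{in}\ R$. The new definitions have order less than $j$. The arguments $\tilde M$ are not duplicated, so the new size is at most the product of the sizes of $\lambda\tilde y.R$ and $R'$. The bound $2^S$ follows by induction. ∎

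Now take a closed ground term of rank at most 2 with $S$ nodes. Every abstraction is a definition or an argument of a variable. It follows, from the outside in, that all $\lambda$-bound variables have order at most 1.

Let $O$ consist of $\mathsf e$, $\Omega$, the ground variables, and *holes* $\square_1,\dots,\square_S$. The following procedure evaluates subterms of order at most 1 to trees over $O$. It keeps the current bindings of variables on a stack.

- For a constant or a choice, evaluate the operands, if any, and apply the corresponding gate.
- For $\lambda y_1\dots y_k.R$ of order 1, bind each $y_i$ to the leaf $y_i$, evaluate $R$, and substitute $\square_i$ for $y_i$.
- For $x\,R_1\cdots R_k$ with $x$ of order at most 1, evaluate the $R_i$ and substitute them for the holes in the value of $x$.
- For $f\,M_1\cdots M_k$ with $f$ of order 2, first evaluate all the $M_i$. Then bind the parameters of $f$ to the results, and evaluate the body of $f$.
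- For $\mathbf{let}\ x=M\ \mathbf{in}\ R$, evaluate $M$ and bind $x$ if $x$ has order at most 1. In either case, then evaluate $R$.

Each recursive call goes to a proper subterm or to the body of an earlier definition. Both come earlier in post-order. So the recursion has depth at most $S$, and no binder is active twice at once. Stored trees mention only variables of active abstractions, so no variable is captured. By induction, each call returns the choice tree of its subterm under the current bindings, with holes for its parameters.

The procedure thus generates a circuit with $N=2^{O(S\log S)}$ gates, and it keeps the values of only $O(S^2)$ gates at a time. Its control flow never inspects these values.

**Theorem 4.4.** Fix $n\ge2$. Given a recursion-free PHORS $\mathcal G$ of order $n$ and $b\in\mathbb N\cup\{\infty\}$, one can compute a number within $1/10$ of $\mathcal P_\sigma(\mathcal G)$ for some source $\sigma$ of accuracy $b$. Apart from reading $b$, this takes simultaneously
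$$\text{time }\exp_{n-1}(\mathrm{poly}|\mathcal G|)\quad\text{and}\quad\text{space }(b+1)\cdot\exp_{n-2}(\mathrm{poly}|\mathcal G|).$$

*Proof.* At most $n-2$ applications of Lemma 4.3 give a term of rank at most 2 and size at most $S=\exp_{n-2}(\mathrm{poly}|\mathcal G|)$. Run the procedure above on rounded vectors instead of trees. Section 4.1 gives correctness. We store $O(S^3)$ numbers, each with $O(\min(b,N)+\mathrm{poly}(S))$ bits, and the time is polynomial in $N$. ∎

## 5. Lower Bounds for Recursion-Free PHORS

We first recall how to write long loops without recursion.

**Lemma 5.1.** Let $\tau$ have order $k<n$, and let $f:\tau\to\tau$ be a closed applicative term. The $\exp_{n-k}(m)$-th iterate of $f$ is definable with $O(m+n)$ additional recursion-free non-terminals of order at most $n$.

*Proof.* Put $\tau_k=\tau$ and $\tau_{i+1}=\tau_i\to\tau_i$. Let $f_{k+1}=f$. For $k+2\le i\le n$, define $f_i:\tau_i$ by $f_i\,g\,x=g(g\,x)$. Let $E_0=f_n$ and $E_{j+1}\,x=E_j(E_j\,x)$, with all rules $\eta$-expanded. Then $E_m$ is the $2^m$-th iterate of $f_n$. For $i\geq k+2$, the $r$-th iterate of $f_i$ maps $f_{i-1}$ to its $2^r$-th iterate. Hence $E_m\,f_{n-1}\cdots f_{k+1}$ is as required. ∎

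### 5.1 Accuracy as Work Space

We store a number $x$ as an event of probability about $\delta x$, where $\delta$ is tiny. Disjunction then adds numbers, and a race compares them. Subtraction would amplify relative errors, so we begin by eliminating it.

An *adder* has a vector $x$ of $d\ge2$ positive integers as its state, and a fixed initial state $x^0$. It has finitely many *tests*. Each test is a pair $(\ell,\ell')$ of nonzero linear forms with coefficients in $\mathbb N$, and $\ell(x)\ne\ell'(x)$ in every reachable state. On reading a letter $a$, the adder moves from $x$ to $K_{a,\pi}x$. Here $\pi$ records which tests have $\ell(x)>\ell'(x)$, and $K_{a,\pi}\in\mathbb N^{d\times d}$ has no zero row. The adder accepts if its first test has $\ell(x)>\ell'(x)$ at the end.

For $w=w_1\cdots w_k$ and new letters $\#$ and $\bullet$, put
$$u_R(w)=(w_1\bullet^R\cdots w_k\bullet^R\,\#\,\bullet^R)^R.$$

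**Lemma 5.2.** For each deterministic Turing machine $M$ with read-only input, there are an adder and a constant $c_0$ with the following property. Suppose that $M$ halts on $w$ in time $T$ and space $s$, and that $R\ge c_0(T+|w|+1)^2$. Then the adder accepts $u_R(w)$ if and only if $M$ accepts $w$. During this run, all entries and all values of forms are at most $2^{c_0(s+\log(|w|+2))}$.

*Proof.* Consider programs over positive integers with the instructions $x:=1$, $x:=y$ and $x:=y+z$, and the test $x\le y$. An adder can execute one such instruction per letter. It keeps one coordinate equal to $1$, and one holding the number $q$ of the control state. To avoid ties, it compares $2x$ with $2y+1$, and $2q$ with odd constants. A coordinate $f\in\{1,2\}$ records acceptance, and the first test compares $2f$ with $3$.

Let $\varphi(y)$ be $2y$ or $y+1$. For $x\ge2$, the following program finds the largest $y$ with $\varphi(y)\le x$.

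```
y := 1;
while φ(y+1) ≤ x do
    p := 1;  (while φ(y+2p) ≤ x do p := p+p);  y := y+p
```

Each outer iteration at least halves the distance to the answer. So halving, parity and decrement take $O(\log^2x)$ instructions, on numbers of size $O(x)$.

Represent each work tape by two stacks of bits, and each stack by an integer with a leading $1$. Keep the position of the input head in another register. During each of the $R$ passes over $w$, the program counts the letters and remembers the one under the head. At $\#$, it performs one step of $M$, unless $M$ has halted. The block $\bullet^R$ after each letter leaves enough time for this work, and the program idles for the rest of the block. ∎

We now simulate an adder by choosers of type $A_d$. Put $\delta=2^{-R}$. A chooser *holds $x\in\mathbb N^d$ with error $\kappa$* if, under every $\varepsilon$-source, it returns each $i\in\{1,\dots,d\}$ with probability in
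$$[e^{-\kappa}\delta x_i,\ e^\kappa\delta x_i].$$

We define the following terms.

- For a matrix $K$, fix a list in which each pair $(i,j)$ occurs $K_{ij}$ times. The chooser $\mathit{Lin}_KX$ goes through the list. At the pair $(i,j)$ it calls $X$, and it stops with result $i$ if the call returns $j$. At the end of the list it returns $0$.
- For a test $(\ell,\ell')$, let $K$ have $\ell$ and $\ell'$ as its first two rows, and zeros elsewhere. Put
$$\mathit{Test}_{\ell,\ell'}X=\mathit{Maj}^{3R}(\mathit{Retry}^{2R}(\mathit{Lin}_KX)).$$
- $\mathit{Step}_aX$ calls $\mathit{Test}_{\ell,\ell'}X$ for every test, reading result $1$ as "$\ell>\ell'$". With the resulting pattern $\pi$, it continues as $\mathit{Lin}_{K_{a,\pi}}X$.
- $\mathit{Half}\,X$ tosses a coin, and then either continues as $X$ or returns $0$. Let $Z$ be $\mathit{Half}^R$ applied to the chooser that returns $1$. Let $X_0=\mathit{Lin}_KZ$, where $K$ has first column $x^0$ and zeros elsewhere.

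For a word $u=a_1\cdots a_t$, put $X_i=\mathit{Step}_{a_i}X_{i-1}$. The term $\mathit{Sim}_R(u):o$ applies the first test to $X_t$. It continues with $\mathsf e$ on result $1$, and with $\Omega$ otherwise.

Let the constant $C$ bound the number of tests and the lengths of all the lists.

**Lemma 5.3.** Let $V$ bound all entries and all values of forms in the run on $u$. Suppose that
$$2^R\ge144\,CV^2(|u|+2)\qquad\text{and}\qquad\varepsilon\le\frac1{16RV}.$$
Then, under every $\varepsilon$-source, $\mathit{Sim}_R(u)$ gives the adder's answer with probability at least $1-\delta^2$.

*Proof.* Put $\beta=3C\delta V$. The hypotheses give $\beta\le1/2$, $\delta\le1/(20V)$, and
$$\varepsilon R+3\beta(|u|+2)\le\frac1{8V}.\tag{2}$$
Suppose that $X$ holds $x$ with error $\kappa$, where all $x_j\le V$ and $\kappa+2\beta\le1/(8V)$.

*Linear maps.* Each item of the list is reached with probability at least $1-Ce^\kappa\delta V\ge1-\beta\ge e^{-2\beta}$. Summing over the items $(i,j)$ for each $i$ shows that $\mathit{Lin}_KX$ holds $Kx$ with error $\kappa+2\beta$.

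*Tests.* Let $x$ be a state of the run. Assume that $\ell(x)>\ell'(x)$; the other case is symmetric. Let $p_1$ and $p_2$ be the conditional probabilities that a call of $\mathit{Lin}_KX$ returns $1$ and $2$. Since $\ell(x)\geq2$, we have $p_1\ge\delta$. Also
$$p_1\ge\Bigl(1+\frac1V\Bigr)e^{-1/(4V)}p_2\ge\Bigl(1+\frac1{2V}\Bigr)p_2.$$
The function $\mathit{Retry}^{2R}$ makes up to $\delta^{-2}$ calls and returns the first nonzero result. Summing over the calls preserves the inequality between the two results. The result is $0$ with probability at most $e^{-1/\delta}\le\delta$. So it is $1$ with probability at least
$$(1-\delta)\frac{2V+1}{4V+1}\ge\frac12+\frac1{10V}-\delta\ge\frac12+\delta.$$
By Lemma 2.3, the test errs with probability at most $\exp(-4/\delta)\le\delta^2$.

*Steps.* The pattern is wrong with probability at most $C\delta^2$. Let $x'$ be the next state. Then $\mathit{Step}_aX$ returns $i$ with probability between
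$$(1-C\delta^2)e^{-\kappa-2\beta}\delta x'_i\qquad\text{and}\qquad e^{\kappa+2\beta}\delta x_i'+C\delta^2.$$
Since $x'_i\ge1$, it holds $x'$ with error $\kappa+3\beta$.

Finally, $Z$ holds $(1,0,\dots,0)$ with error $\varepsilon R$. By induction, $X_i$ holds the $i$-th state with error $\varepsilon R+3\beta(i+1)$. Inequality (2) justifies every step of this induction, and also the final test. ∎

**Theorem 5.4.** For each deterministic Turing machine $M$, there is a constant $c_1$ with the following property. Suppose that $M$ halts on $w$ in time $T$ and space $s$, and let $R\ge c_1(T+|w|+1)^2$. Under every source of accuracy $c_1(s+\log R)$, the term $\mathit{Sim}_R(u_R(w))$ gives the answer of $M$ with probability at least $1-4^{-R}$.

*Proof.* By Lemma 5.2, we may take $\log V=O(s+\log(|w|+2))$. This is both $O(\sqrt R)$ and $O(s+\log R)$. Moreover, $|u_R(w)|=O(R^3)$. So both hypotheses of Lemma 5.3 hold when $c_1$ is large enough. ∎

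### 5.2 Coins of Fixed Quality

For fixed $\varepsilon$, we return to the numbers of Section 3.1 and use them as addresses.

**Theorem 5.5.** For every finite $\varepsilon\geq0$ and every $n\ge3$, the $\varepsilon$-gap problem for fair recursion-free PHORS of order $n$ is $(n-2)$-EXPTIME-hard.

*Proof.* Let a one-tape machine halt on $w$ within $T=\exp_{n-2}(m)$ steps, where $m\ge|w|$ is polynomial in $|w|$. Write its configurations as maps $C_t:\mathbb Z\to\Gamma$, for a finite set $\Gamma$, with a local rule
$$C_{t+1}(p)=\rho\bigl(C_t(p-1),C_t(p),C_t(p+1)\bigr).$$
We may assume that $C_0$ is blank outside $\{0,\dots,|w|\}$, and that $C_T(0)$ determines the answer.

Take $c=c(\varepsilon)$ as in Section 3.1, and put $I=D^{2c}$. A pair $\langle a\rangle,\langle a'\rangle$ with $a-a'=2cp$ denotes the position $p$. A configuration is a term of the order-2 type $\tau=B\to B\to A_{|\Gamma|-1}$.

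Define $\mathit{Row}:\tau\to\tau$ as follows. The chooser $\mathit{Row}\,F\,g\,h$ calls
$$F\,g\,(I\,h),\qquad F\,g\,h,\qquad F\,(I\,g)\,h,$$
and returns $\rho$ of the three results.

The term $\mathit{Init}\,g\,h$ returns $C_0(p)$. To find it, it asks whether $p<i$ for $i=0,\dots,|w|+1$, by racing $D^cg$ against $I^ih$. The two numbers compared differ by $c(2p+1-2i)$, so Lemma 3.1 applies.

We cut each race off after $2^H$ trials, where $H=\exp_{n-1}(2m)\ge2^{T^2}$. This needs no recursion. One trial is a chooser of type $A_2$ that returns $0$ if it is undecided, and we apply $\mathit{Retry}^H$ to it.

The scheme calls $\mathit{Row}^T\,\mathit{Init}\,\langle T\rangle\langle T\rangle$ and terminates if the result is accepting. By Lemma 5.1, it has order $n$ and can be built in polynomial time.

A run contains at most $3^T(|w|+2)$ races. All their operands lie between $T$ and $O(T)$. Each race is therefore wrong or undecided with probability at most
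$$2^{-2^T}+\exp\bigl(-2^H\alpha^{2^{O(T)}}\bigr).$$
If $m$ exceeds a constant, which we can arrange, the total error is below $1/3$. ∎

## 6. Complexity and Expressive Power

**Theorem 6.1.** Fix $n\ge2$, and consider the $\varepsilon$-gap problem for recursion-free PHORS of order $n$.

1. For $\varepsilon=0$, it is $(n-1)$-EXPTIME-complete.
2. For $\varepsilon=2^{-\exp_{n-2}(|\mathcal G|)}$, it is $(n-2)$-EXPSPACE-complete.
3. For fixed $\varepsilon>0$, it is in $(n-2)$-EXPSPACE. It is PSPACE-complete if $n=2$, and $(n-2)$-EXPTIME-hard if $n\ge3$.

All the lower bounds hold for fair schemes, under polynomial-time reductions.

*Proof.* For the upper bounds, compare the output of Theorem 4.4 with $1/2$. In (3), use a constant $b$ with $2^{-b}\le\varepsilon$.

For the lower bounds in (1) and (2), apply Theorem 5.4 with $R=\exp_{n-1}(m)$, where $m$ is a large enough polynomial in $|w|$. The functions iterated in $\mathit{Sim}_R(u_R(w))$ are $\mathit{Half}$, $\mathit{Retry}$, $\mathit{Maj}$, $\mathit{Step}_\bullet$, and one pass over $w$. All are closed and have type $A_d\to A_d$. Lemma 5.1 therefore gives an order-$n$ scheme of polynomial size. In (2), the accuracy required is $\exp_{n-2}(\mathrm{poly}|w|)$. Padding with unused rules makes this at most $\exp_{n-2}(|\mathcal G|)$.

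The case $n\ge3$ of (3) is Theorem 5.5. For $n=2$, a scheme without coins evaluates quantified Boolean formulas. Take non-terminals $F_i:B^i\to B$. Define $F_{i-1}\,\tilde z$ as the conjunction or disjunction of $F_i\,\tilde z\,\mathit{True}$ and $F_i\,\tilde z\,\mathit{False}$, and let the last one evaluate the quantifier-free part. ∎

**Table 1.** The gap problem.

| Schemes | Exact coins | Accuracy $\exp_{n-2}(\lvert\mathcal G\rvert)$ | Fixed $\varepsilon>0$ |
|---|---|---|---|
| Recursive, $n\ge2$ | undecidable [KDG] | undecidable | undecidable |
| Recursion-free, $n=2$ | EXPTIME-complete | PSPACE-complete | PSPACE-complete |
| Recursion-free, $n\ge3$ | $(n-1)$-EXPTIME-complete | $(n-2)$-EXPSPACE-complete | $(n-2)$-EXPTIME-hard, in $(n-2)$-EXPSPACE |

For a fixed program with iteration at order 1, accuracy and space agree up to a constant factor. Let $\mathit{Str}[A]=(A\to A)^{|\Sigma|}\to A\to A$. A word $w=w_1\cdots w_k\in\Sigma^*$ has the Church encoding
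$$\underline w=\lambda(f_a)_{a\in\Sigma}.\,\lambda z.\,f_{w_k}(\cdots(f_{w_1}z)).$$
A *word program* is a closed simply typed term $t:\mathit{Str}[A]\to B$, where $A$ has order at most 1. It may use probabilistic choice, but not recursion. It *decides $L$ with accuracy $b$* if, for every $w$ and every source of accuracy $b(|w|)$, the term $t\,\underline w\,\mathsf e\,\Omega$ terminates with probability at least $2/3$ when $w\in L$, and at most $1/3$ otherwise.

**Theorem 6.2.** Let $b:\mathbb N\to\mathbb N$ satisfy $b(k)\ge\log(k+2)$. Assume that $b(k)$ is computable from $1^k$ simultaneously in polynomial time and space $O(b(k))$. The following are equivalent for a language $L$.

1. Some word program decides $L$ with accuracy $c\cdot b$, for some constant $c$.
2. Some deterministic Turing machine decides $L$ simultaneously in polynomial time and space $O(b)$.

With exact coins, word programs decide exactly the languages in P.

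*Proof.* (2)⇒(1). The term $\lambda f.\lambda z.\,f(f(\underline w\,f\cdots f\,z))$ maps $f$ to its $(|w|+2)$-th iterate. Nesting it $r$ times gives iteration $R=(|w|+2)^r$ times at type $A_d$. To perform one pass, apply $\underline w$ to the functions $\mathit{Step}_\bullet^R\circ\mathit{Step}_a$, and follow this by $\mathit{Step}_\bullet^R\circ\mathit{Step}_\#$. Thus one word program produces $\mathit{Sim}_R(u_R(w))$ for all $w$. For large enough $r$, Theorem 5.4 applies, and the accuracy it requires is $O(b(|w|))$.

(1)⇒(2). Take the $\eta$-long normal form of $t\,x\,\mathsf e\,\Omega$, where $x:\mathit{Str}[A]$ is a variable. It is a fixed term, and all its bound variables have type $A$ or $o$. Evaluate it as in Section 4.2, with one more case. For a subterm $x\,(\lambda z.M_a)_{a\in\Sigma}\,M\,R_1\cdots R_l$, proceed as follows.

- Evaluate $M$.
- For each letter $a$ of $w$ in turn, bind $z$ to the previous value and evaluate $M_a$.
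- Substitute the values of the $R_i$ for the holes in the last value.

The loops have constant nesting depth. So the circuit has polynomially many gates over a fixed set of outcomes. At any time, we keep only a constant number of vectors and input positions. By Section 4.1, rounded evaluation decides $L$ in polynomial time and space $O(b(|w|)+\log(|w|+2))$.

For exact coins, the same two arguments apply without the space bound. ∎

The choice $b(k)=\lceil\log(k+2)\rceil$ gives the following.

**Corollary 6.3.** The languages decided by word programs that tolerate some inverse-polynomial bias are exactly those in LOGSPACE. Every language decided by a word program with exact coins is decided by such a tolerant program if and only if LOGSPACE $=$ P.

## 7. Related Work

**Probabilistic recursion schemes.** PHORS were introduced in [KDG] as a higher-order extension of recursive Markov chains [EY09]. The strongest earlier undecidability results known to us are in Appendix C of the revised version of [KDG], whose authors attribute the proofs to ChatGPT. Corollary 3.4 implies both its $\Pi^0_2$-hardness result and its impossibility of approximation, and removes their dependence on exact coins. Our numbers $\langle a\rangle$ are a special case of the probabilistic function encoding of [KDG]. Almost sure termination is decidable for affine schemes [LMO22] and for schemes typed with bounded exponentials [DFP26]. Those results restrict the syntax, whereas the promise studied here is semantic.

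**Imperfect randomness.** Santha–Vazirani sources suffice for randomized polynomial time [VV85, CG88]. Corollary 6.3 shows that the analogous statement for word programs would imply LOGSPACE $=$ P. Optimizing over an adversary is undecidable already for recursive Markov decision processes [EY15]. Our problems are different, because all adversaries are promised to agree. We know of no earlier study of recursion schemes under such sources.

**Precision and space.** Precision is known to govern space complexity for perturbed and noisy dynamical systems [AB01, BSR15, BB24], and Theorem 6.2 is in that spirit. In those models, noise corrupts the state. Here the term being rewritten is exact, and only the branching probabilities are perturbed. Lemma 4.2 connects the two kinds of noise for recursion-free schemes. Theorem 3.3 shows that, with recursion, robustness to our kind of noise does not give decidability.

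**Complexity of typed $\lambda$-calculi.** Coin-free terms of type $\mathit{Str}[A]\to B$, with $A$ arbitrary, decide exactly the regular languages [HK96]. Evaluating coin-free Boolean terms costs one exponential for every *two* orders [Ter12]. By Theorem 6.1, coins of any fixed quality raise this to one exponential for every order. In contrast, probabilistic choice adds no representable functions to Gödel's T [BDH17].

**Proof techniques.** Comparing numbers by a race of rare events is due to Freivalds [Fre81]. Condon and Lipton [CL89] combined such tests with repeated simulations of a counter machine. Section 3 adds the growing unit, which makes one scheme work for every $\varepsilon$. Our adders are a subtraction-free variant of the addition machines of Floyd and Knuth [FK90]. Amplification by majority and Lemmas 4.1, 4.3 and 5.1 are standard.

## 8. Conclusion

We have studied how the termination problem for PHORS depends on the quality of the coins. With recursion, it remains undecidable at order 2 even when all imperfect sources agree on the answer. Without recursion, rounding errors can be attributed to the coins, and accurate coins can in turn serve as work space. For word programs, these two directions match up to a constant factor, for constructible accuracies that are at least logarithmic.

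We have not determined the exact complexity for fixed $\varepsilon>0$ and $n\ge3$, which lies between $(n-2)$-EXPTIME and $(n-2)$-EXPSPACE. The power of word programs with sublogarithmic accuracy also remains open.

## References

- [AB01] E. Asarin, A. Bouajjani. Perturbed Turing machines and hybrid systems. LICS 2001.
- [BB24] M. Blanc, O. Bournez. Quantifying the robustness of dynamical systems: relating time and space to length and precision. CSL 2024.
- [BDH17] F. Breuvart, U. Dal Lago, A. Herrou. On higher-order probabilistic subrecursion. FoSSaCS 2017. arXiv:1701.04786.
- [BSR15] M. Braverman, J. Schneider, C. Rojas. Space-bounded Church–Turing thesis and computational tractability of closed systems. *Phys. Rev. Lett.* 115, 2015.
- [CG88] B. Chor, O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM J. Comput.* 17(2), 1988.
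- [CL89] A. Condon, R. Lipton. On the complexity of space bounded interactive proofs. FOCS 1989.
- [DFP26] U. Dal Lago, G. Fiorillo, P. Pistone. On higher-order probabilistic verification via the weighted relational model of linear logic. arXiv:2604.27986, 2026.
- [EY09] K. Etessami, M. Yannakakis. Recursive Markov chains, stochastic grammars, and monotone systems of nonlinear equations. *J. ACM* 56(1), 2009.
- [EY15] K. Etessami, M. Yannakakis. Recursive Markov decision processes and recursive stochastic games. *J. ACM* 62(2), 2015.
- [FK90] R. Floyd, D. Knuth. Addition machines. *SIAM J. Comput.* 19(2), 1990.
- [Fre81] R. Freivalds. Probabilistic two-way machines. MFCS 1981.
- [HK96] G. Hillebrand, P. Kanellakis. On the expressive power of simply typed and let-polymorphic lambda calculi. LICS 1996.
- [KDG] N. Kobayashi, U. Dal Lago, C. Grellois. On the termination problem for probabilistic higher-order recursive programs. *Log. Methods Comput. Sci.* 16(4), 2020. Revised version: arXiv:1811.02133.
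- [LMO22] G. Li, A. Murawski, L. Ong. Probabilistic verification beyond context-freeness. LICS 2022.
- [RVW04] O. Reingold, S. Vadhan, A. Wigderson. A note on extracting randomness from Santha–Vazirani sources. Manuscript, 2004.
- [Sch82] H. Schwichtenberg. Complexity of normalization in the pure typed lambda-calculus. *The L. E. J. Brouwer Centenary Symposium*, 1982.
- [SV86] M. Santha, U. Vazirani. Generating quasi-random sequences from semi-random sources. *J. Comput. Syst. Sci.* 33(1), 1986.
- [Ter12] K. Terui. Semantic evaluation, intersection types and complexity of simply typed lambda calculus. RTA 2012.
- [VV85] U. Vazirani, V. Vazirani. Random polynomial time is equal to slightly-random polynomial time. FOCS 1985.
- [Wil63] J. H. Wilkinson. *Rounding Errors in Algebraic Processes*. Prentice-Hall, 1963.
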